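# Sharp Motif Stability of Graphon and Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphons sort graphs into families according to their motif densities, yet the stability of graph neural networks (GNNs) to a change of graphon is usually measured in a norm. We determine how far the output can move when the perturbation is only required to preserve the densities of trees with at most $k$ edges. For $L$ layers and Lipschitz filters that are constant on $|\lambda|<c$, the largest Wasserstein distance between the outputs is, up to factors independent of $k$ and $c\le 1/4$,
$$\frac1k\,\min\{k^{2/5},c^{-2/3}\}\,\min\{\log_2(2+kc^{5/3}),c^{-2}\}^{L-1}.$$
The optimal rate is thus $1/k$ for fixed $c>0$, and $k^{-3/5}$ without the band restriction. For polynomial filters it is $(\log k)^{L-1}/k$. The lower bounds are attained by stochastic block models and persist on large graphs sampled from them.

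**Index Terms:** graph neural networks, stability, graphons, motif densities, lower bounds

## 1. Introduction

A GNN trained on one graph is often run on another, so it matters which changes of the graph it tolerates. Ruiz, Wang and Ribeiro [1] study this problem through graphon neural networks (WNNs). Their networks have $L$ layers, $F$ features, and $A$-Lipschitz filters that are constant on $|\lambda|<c$. For graphons with $\|W-W'\|\le\varepsilon$, they bound the change in the output by
$$\|Y-Y'\|\le LF^{L-1}\Big(A+\frac{\pi n_c}{\delta_c}\Big)\varepsilon\|X\|.\tag{1}$$
Here $n_c$ counts the eigenvalues in the passing band $|\lambda|\ge c$, and $\delta_c$ is an eigengap. They interpret the dependence on $c$ as a trade-off between stability and discriminability.

One can try to improve either the constant or the hypothesis of (1). The constant is well understood. For the $L^2$ norm on kernels, the classical inequality $\|h(T)-h(T')\|_{HS}\le A\|T-T'\|_{HS}$ [2] removes the term $\pi n_c/\delta_c$, and the trade-off with it. The hypothesis, however, is much stronger than the notion of similarity that motivates [1], which is that graphs in one family share certain motif densities. For example, the constant graphon $1/2$ and the balanced complete bipartite graphon share all tree densities but are at $L^2$ distance $1/2$. This raises two questions. How stable is a GNN to perturbations that preserve the densities of small motifs? Does the passing band matter for them?

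We answer both with an upper bound (Theorem 1) and a construction that attains it for all motif sizes, all depths and all $c\le1/4$ (Theorem 2). We then treat polynomial filters (Theorem 3) and deterministic and stochastic graphs (Theorem 4). There are two main conclusions. (i) The band restriction of [1] cannot be dropped, since without it the exponent falls from $1$ to $3/5$. (ii) The trade-off is unavoidable and compounds with depth, since for large $k$ the optimal stability constant has order $c^{4/3-2L}$.

Earlier quantitative work concerns norm perturbations. See [3] for Schatten norms, [4] for the operator norm and [5] for the cut norm. The inverse counting lemma of [6] turns agreement on all $k$-node motifs into cut distance $O(1/\sqrt{\log k})$, and it does not apply to trees alone. Closest to this paper is the work of Böker et al. [9], which builds on [7, 8]. It shows by compactness, without rates, that tree densities and message-passing networks define the same topology on graphons. On an interval, $k$ moments determine a distribution up to Wasserstein distance $\Theta(1/k)$ [10], and our Proposition 1 is a version of that example.

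Our proofs also borrow four ideas: interpolation at the largest eigenvalues [11], multilevel decompositions of nested expectations [12], chains with weakly coupled ends [13], and the near-disjointness of partial Riesz products [14].

## 2. Preliminary Definitions

### 2.1. Graph neural networks

Let $\mathbf S\in[0,1]^{n\times n}$ be a symmetric adjacency matrix. A filter $h:[-1,1]\to\mathbb R$ acts on graph signals as the matrix $h(\mathbf S/n)$. A GNN with activation $\sigma$ computes
$$\mathbf x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(\mathbf S/n)\,\mathbf x_{\ell-1}^g\Big),\qquad 1\le \ell\le L,\quad 1\le f\le F_\ell.\tag{2}$$
We take $F_0=F_L=1$ and $F_\ell\le F$. The input is $\mathbf x_0$ and the output is $\mathbf x_L$.

### 2.2. Graphon signal processing

A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$, with shift operator $(T_WX)(v)=\int W(u,v)X(u)\,du$. It is a stochastic block model (SBM) if it is a step function on finitely many intervals. Input signals $X$ take values in $[-1,1]$. A graph and a graph signal induce a graphon and a graphon signal by assigning node $i$ the interval $[(i-1)/n,i/n)$.

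For a tree $\mathbf F=(\mathcal V,\mathcal E)$ with integer exponents $a_i\ge0$ on its nodes, define the density
$$t(\mathbf F,a;W,X)=\int\prod_{ij\in\mathcal E}W(u_i,u_j)\prod_{i\in\mathcal V}X(u_i)^{a_i}\,du.$$
Its *size* is $|\mathcal E|+\sum_ia_i$.

**Definition 1.** The pairs $(W,X)$ and $(W',X')$ are *$k$-equivalent* if all their tree densities of size at most $k$ agree.

For $X=X'=1$, this says that $W$ and $W'$ have the same homomorphism densities for trees with at most $k$ edges.

Densities ignore node labels, so we compare outputs through the Wasserstein distance between their distributions,
$$d(Y,Y')=\sup_{g\ 1\text{-Lipschitz}}\Big|\int g(Y)-\int g(Y')\Big|.$$
Note that $|\int Y-\int Y'|\le d(Y,Y')\le\|Y-Y'\|_2$.

## 3. Graphon Neural Networks

The WNN $Y=\Phi(\mathcal H;W;X)$ is the recursion (2) with $T_W$ in place of $\mathbf S/n$, where $\mathcal H$ is the set of filters. We use the hypotheses of [1, Theorem 1], with $A>0$ and $c\in[0,1]$.

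**AS1.** Each filter is $A$-Lipschitz and satisfies $|h|<1$.

**AS2.** The activation is $1$-Lipschitz and $\sigma(0)=0$.

**AS3.** Each filter is constant on $|\lambda|<c$. For $c=0$ this is no restriction.

### 3.1. Motif stability of WNNs

Reading negative powers of $0$ as $\infty$, put
$$\mu(k)=\min\{k^{2/5},c^{-2/3}\},\qquad \Lambda(k)=\min\{\log_2(2+kc^{5/3}),c^{-2}\},$$
$$\rho_L(k,c)=\mu(k)\Lambda(k)^{L-1}/k.$$

**Theorem 1 (Upper bound).** *Let $(W,X)$ and $(W',X')$ be $k$-equivalent, with $k\geq1$. Let $Y$ and $Y'$ be the outputs on them of a WNN satisfying AS1–AS3. Then*
$$d(Y,Y')\le C\rho_L(k,c),$$
*where $C$ depends only on $L$, $F$ and $A$.*

The theorem needs no eigengap, no smoothness of the graphons and no bound on $\|W-W'\|$. If a motif perturbation is followed by a norm perturbation, the two bounds add by the triangle inequality.

### 3.2. Optimality

**Theorem 2 (Lower bound).** *Let $k,L\ge1$ and $0\le c\le1/4$. There are SBMs $W,W'$, which are $k$-equivalent for $X=X'=1$, and an $L$-layer WNN with $F=1$ satisfying AS1–AS3, such that*
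$$\Big|\int Y-\int Y'\Big|\ge\rho_L(k,c)/C,$$
*where $C$ depends only on $L$ and $A$. The activation can be taken to vanish on $(-\infty,0]$.*

Theorem 1 is therefore optimal even for featureless graphs and mean readouts. The optimal bound has order $k^{-3/5}$ when $c\le k^{-3/5}$. It has order $c^{4/3-2L}/k$ when $c$ is fixed and $k$ is large.

The factor $\mu(k)$ is already necessary for ReLU networks of any depth. Take the one-layer example of Theorem 2, use ReLU in place of its activation $\sigma$, and append layers with the constant filter $1/2$. The test function $g(y)=2^{1-L}\sigma(2^{L-1}y)$ then gives $d(Y,Y')\ge\mu(k)/(Ck)$.

The idea of the construction is as follows. If a node statistic is invisible to trees with fewer than $m$ edges, then $k$-equivalence fixes only about $k/m$ of its moments, so its distribution can move by $m/k$. A filter satisfying AS3 can extract such a statistic with $m$ of order $\mu(k)$. Each later layer adds up $J$ statistics at separated scales and multiplies the discrepancy by $J$. The number of available scales and the passing band limit $J$ to order $\Lambda(k)$.

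A nonconstant polynomial cannot satisfy AS3 with $c>0$, so graph convolutions with finitely many taps need their own statement.

**Theorem 3 (Polynomial filters).** *Fix $K\ge4$, and replace AS3 by the requirement that all filters be polynomials of degree less than $K$. Then Theorems 1 and 2 hold with $(\log_2 2k)^{L-1}/k$ in place of $\rho_L(k,c)$, with constants that may also depend on $K$.*

Theorems 2 and 3 concern trees. Preserving motifs with cycles as well cannot give a rate better than $1/k$.

**Proposition 1.** *Theorem 2 holds with $1/k$ in place of $\rho_L(k,c)$ for two SBMs that have the same density for every graph of maximum degree at most $k$.*

For each fixed $c\in(0,1/4]$, the optimal rate is thus $1/k$ whether we preserve trees or all motifs with at most $k$ edges. The proofs are in the appendices.

## 4. Graph Neural Network Stability

The output of a GNN induces the output of the WNN on the induced graphon and signal. Hence Theorem 1 applies directly to finite graphs, even of different sizes.

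Both bounds also pass to the sampled graphs of [1]. With $u_i=(i-1)/n$, the deterministic graph has $[\bar{\mathbf S}_n]_{ij}=W(u_i,u_j)$. The stochastic graph $\mathbf S_n$ has independent Bernoulli entries with these means for $i\le j$. The input at node $i$ is $X(u_i)$.

**Theorem 4.** *Let $W,W',X,X'$ be continuous almost everywhere. Let $Y_n,Y_n'$ be induced by the outputs of a GNN satisfying AS1–AS2 on their deterministic or stochastic graphs. Then $d(Y_n,Y_n')\to d(Y,Y')$ almost surely. In particular, the limit obeys the upper bounds of Theorems 1 and 3 under their hypotheses, and the SBMs of Theorems 2 and 3 attain these bounds up to constants.*

*Proof.* By dominated convergence, the induced deterministic graphons and signals converge in $L^2$. A closed walk of length six that uses each of its edges at least twice visits at most four nodes. Hence $\mathbb E\operatorname{tr}(\mathbf S_n-\bar{\mathbf S}_n)^6=O(n^4)$, and the Borel–Cantelli lemma gives $\|\mathbf S_n-\bar{\mathbf S}_n\|/n\to0$ almost surely.

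In both models the induced shift operators $T_n$ therefore converge to $T_W$ in operator norm. By polynomial approximation, $h(T_n)\to h(T_W)$ for every filter. Induction over the layers gives $Y_n\to Y$ in $L^2$, and likewise $Y'_n\to Y'$. ∎

Increasing the size of the graphs thus does not remove the discrepancies of Section 3.

## 5. Conclusions

We have found the optimal stability bound, up to constants, for the networks of [1] under perturbations that preserve small tree densities. The passing band can be ignored for $L^2$ perturbations, but here it controls both the rate and its growth with depth. We have not optimized the constants in $L$, $F$ and $A$, and we assume that the densities agree exactly. We also leave open the dependence on $c$ when motifs with cycles are preserved, and the optimal depth factor for a fixed activation such as ReLU.

## Appendix A. Proof of Theorem 1

Constants in $\lesssim$ and $\asymp$ depend only on $L,F,A$. Unmarked norms are $L^2$ norms or operator norms.

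A function has *bandwidth* $\omega$ if its Fourier transform is supported in $[-\omega,\omega]$. Bandwidths add under multiplication, and Bernstein's inequality $\|g'\|\le\omega\|g\|$ holds in $L^1$ and $L^\infty$. The probability density
$$p_B(s)=\frac{3B}{2\pi}\Big(\frac{\sin Bs}{Bs}\Big)^4$$
has bandwidth $4B$ and second moment $3/(4B^2)$. So for $1$-Lipschitz $g$, the function $g*p_{\omega/4}$ has bandwidth $\omega$ and
$$\|g-g*p_{\omega/4}\|_\infty\le4/\omega.\tag{3}$$

We work on the disjoint union of two copies of $[0,1]$, with $T=T_W\oplus T_{W'}$. We write $X$ for the input equal to $X$ on the first copy and $X'$ on the second, and similarly for the features $X_\ell^f$. Then
$$\|T\|\le1,\qquad\|T\|_{HS}^2\le2,\qquad\|Tx\|_\infty\le\|x\|.$$

Let $V_0\subset V_1\subset\cdots$ be the smallest linear spaces with
$$1\in V_0,\qquad X\in V_1,\qquad V_aV_b\subset V_{a+b},\qquad TV_a\subset V_{a+1}.$$
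The space $V_k$ is spanned by the tree densities of size at most $k$ with one variable left unintegrated. By $k$-equivalence, each element of $V_k$ has the same integral on both copies. Writing $E_k(x)$ for the $L^2$ distance from $x$ to $V_k$, we obtain
$$d(Y,Y')\le\sqrt2\sup_{g\ 1\text{-Lipschitz}}E_k(g(X_L)).\tag{4}$$
To bound the right side, we need one lemma for filters and one for nonlinearities.

**Lemma 1.** *Let $h$ be $A$-Lipschitz and vanish on $[-\gamma,\gamma]$, where $0<\gamma\le1$. Put $\tilde h(\lambda)=h(\lambda)/\lambda$, with $\tilde h(0)=0$. For every $m\ge1$ there is a polynomial $q_m$ of degree less than $m$ with*
$$\|\tilde h(T)-q_m(T)\|\lesssim\min\{1,\gamma^{-1}m^{-3/2}\}.$$

*Proof.* Extend $h$ by constants outside $[-1,1]$. Then $|\tilde h|\le A$, so $q_m=0$ gives the first bound. Moreover, $\tilde h$ is $(2A/\gamma)$-Lipschitz. Let $\omega=m^{3/2}/16$ and $g=\tilde h*p_{\omega/4}$. Then $|g-\tilde h|\le8A/(\gamma\omega)$ and $|g^{(m)}|\le A\omega^m$.

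List the eigenvalues $\lambda_i$ of $T$ by decreasing modulus, with multiplicity, padding with zeros. Let $q_m$ be the Hermite interpolant of $g$ at $\lambda_1,\dots,\lambda_m$. By the inequality of arithmetic and geometric means, $\prod_{i\le m}|\lambda_i|\le(2/m)^{m/2}$. Any other point $\lambda$ of the spectrum has $|\lambda|\le|\lambda_m|$, so
$$|g(\lambda)-q_m(\lambda)|\le\frac{A\omega^m}{m!}\prod_{i\le m}2|\lambda_i|\le A\Big(\frac{2\sqrt2\,e\,\omega}{m^{3/2}}\Big)^m\le A2^{-m}.$$
Since $2^{-m}\lesssim m^{-3/2}$, the second bound follows. ∎

Say that $z$ has *cost at most $M$* if it is a finite sum $\sum_{j\ge0}z_j$ with $z_j\in V_{2^{j+1}}$ and $\sum_j2^j\|z_j\|_\infty\le M$.

**Lemma 2.** *Let $z^1,\dots,z^N$ have cost at most $M$, and let $\Psi:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz in each variable. Then $\Psi(z^1,\dots,z^N)$ is within $C_NM/k$ of $V_k$ in $L^\infty$.*

*Proof.* Fix an integer $J\ge0$ and put $\omega=2^J/M$. Discard the terms $z^i_j$ with $j>J$, and convolve $\Psi$ with $p_{\omega/4}$ in each variable. The total error is at most $5N/\omega$. The smoothed function satisfies $|\partial_i^n\Psi_\omega|\le\omega^{n-1}$ for $n\ge1$.

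Regard each remaining $z_j^i$ as a separate variable $y_r\in[-a_r,a_r]$, where $a_r=\|z_j^i\|_\infty$. Number these variables $r=1,2,\dots$ by decreasing level $j=j(r)$, so that $r\le N(J-j(r)+1)$. Let $H(y)$ be $\Psi_\omega$ evaluated at the corresponding $N$ sums, and put $n_r=\lceil e^2\omega a_r\rceil+2r$. In the variable $y_r$, the Taylor polynomial of degree $n_r-1$ approximates $H$ within
$$\omega^{-1}(e\omega a_r/n_r)^{n_r}\le e^{-2r}/\omega.$$

Let $U_r$ be the de la Vallée Poussin operator in $y_r=a_r\cos\theta$. It has norm at most $3$ in $L^\infty$, fixes polynomials of degree at most $n_r$, and returns polynomials of degree less than $2n_r$. Thus $\|H-U_rH\|_\infty\le4e^{-2r}/\omega$. Telescoping gives
$$\Big\|H-\prod_rU_rH\Big\|_\infty\le\frac4\omega\sum_{r\geq1}3^{r-1}e^{-2r}\le\frac1\omega.$$

Substituting the $z_j^i$ into the polynomial $\prod_rU_rH$ gives an element of $V_D$, where
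$$D=\sum_r2n_r2^{j(r)+1}\le4e^2\omega NM+4\sum_r(2r+1)2^{j(r)}\le C_0N^22^J$$
and $C_0$ is absolute. Take the largest $J$ with $C_0N^22^J\le k$. If there is none, the constant $\Psi(0)$ already has error at most $NM\le C_0N^3M/k$. ∎

We now turn to the network. Call $(h_\ell^{fg}-h_\ell^{fg}(0))(T)X_{\ell-1}^g$ an *aggregate* of layer $\ell$. Every feature of layer $\ell$ is a Lipschitz function of $X$ and the aggregates of layers $1,\dots,\ell$. The Lipschitz constant, the number of arguments and the norm of the feature are all $\lesssim1$.

Put $M_\ell(k)=\mu(k)\Lambda(k)^{\ell-1}$, which is at least $1$ and nondecreasing in $k$ and $\ell$. We prove the following by induction on $\ell$, for all $k\ge1$.

**Claim.** *Each aggregate of layer $\ell$ is at $L^2$ distance $\lesssim M_\ell(k)/k$ from a function of cost $\lesssim M_\ell(k)$.*

Since $X$ has cost at most $1$, the claim for layers up to $\ell$ and Lemma 2 give
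$$E_k(g(X_\ell^f))\lesssim M_\ell(k)/k\quad\text{for every 1-Lipschitz }g.\tag{5}$$
For $\ell=L$, this proves the theorem by (4).

*Proof of the claim.* We may assume $k\ge4$. Write the aggregate as $h(T)x$, where $h(0)=0$ and $x$ is a feature of layer $\ell-1$. Let $\gamma=\max\{c,k^{-3/5}\}$, so that $\gamma^{-2/3}=\mu(k)$. If $\gamma>c$, replace $h(\lambda)$ by $h(\lambda)-h(\max\{-\gamma,\min\{\lambda,\gamma\}\})$. This keeps the Lipschitz constant and changes the aggregate by $\lesssim\gamma=\mu(k)/k$. In either case $h$ now vanishes on $[-\gamma,\gamma]$.

Put $Q=\tilde h(T)$ and $v=Qx$, so that $h(T)x=Tv$. Let $P_m$ be the orthogonal projection onto $V_m$, and let $J=\lfloor\log_2k\rfloor$. Define
$$\Delta_0=P_1,\qquad\Delta_j=P_{2^j}-P_{2^{j-1}}\quad(1\le j\le J),\qquad\Delta_{J+1}=I-P_{2^J}.$$
Our approximant is $z=\sum_{j\le J}T\Delta_jv$. Its cost is at most $\sum_{j\le J}2^j\|\Delta_jv\|$, and $\|Tv-z\|\le E_{2^J}(v)$.

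For $2\le j\le J$ and $m=2^{j-2}$, write
$$v=q_m(T)P_mx+(Q-q_m(T))P_mx+Q(I-P_m)x.\tag{6}$$
The first term lies in $V_{2^{j-1}}$. By Lemma 1, the second has norm $\lesssim\min\{1,(\mu(k)/m)^{3/2}\}$. The third vanishes if $\ell=1$, because $X\in V_1$. Otherwise it has norm $\lesssim M_{\ell-1}(m)/m$ by (5).

Taking $j=J$ gives $\|Tv-z\|\lesssim M_\ell(k)/k$. Summing over $j$ bounds the cost of $z$ by a constant times $\mu(k)+\Sigma$, where
$$\Sigma=\sum_{j=2}^J2^j\|\Delta_jQ(I-P_{2^{j-2}})x\|.$$
For $\ell=1$ we have $\Sigma=0$. For $\ell\ge2$ we bound $\Sigma$ in two ways.

First, $\mu(2^j)$ grows geometrically until $2^j$ reaches $c^{-5/3}$ and is constant afterwards. Hence
$$\Sigma\lesssim\sum_{j\le J}M_{\ell-1}(2^j)\lesssim M_{\ell-1}(k)\log_2(2+kc^{5/3}).$$

Second, suppose $c>0$. Let $\Pi$ be the spectral projection of $T$ onto $|\lambda|\ge c$, which has rank at most $2/c^2$. We have $Q=\Pi Q\Pi$, and the numbers $e_i=\|\Delta_i\Pi\|$ satisfy $\sum_i e_i^2\le\|\Pi\|_{HS}^2\le2/c^2$. By (5), $\|\Delta_ix\|\lesssim2^{-i}M_{\ell-1}(k)$ for $1\le i\le J+1$. Therefore
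$$\Sigma\lesssim M_{\ell-1}(k)\sum_{j=2}^J\sum_{i=j-1}^{J+1}2^{j-i}e_je_i\lesssim M_{\ell-1}(k)\,c^{-2}.$$
Together, the two bounds give $\Sigma\lesssim M_\ell(k)$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

We define graphons on general probability spaces. A graphon on a finite space becomes an SBM when each atom is replaced by an interval of the same mass.

### B.1. Proof of Proposition 1

Let $N=12k$, $u(s)=(3+\cos s)/4$ and $W(s,s')=u(s)u(s')$. Let $s$ be uniform on the even multiples of $\pi/N$ modulo $2\pi$ for the first graphon, and on the odd multiples for the second. Trigonometric polynomials of degree less than $N$ have equal means under the two measures. A motif has density $\prod_i\int u^{\deg i}$, so the required densities agree.

Both operators have the single nonzero eigenvalue $19/32$. The filter $h_1(\lambda)=\min\{1,A\}(\lambda-1/4)_+$ maps $1$ to $\gamma u$, with the same $\gamma\asymp1$ in both. Let all later filters equal $1/2$. Let $\sigma$ be the distance to the union of $(-\infty,0]$ and the values of $\gamma u$ at the even multiples.

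Then $Y=0$. At odd multiples $\sigma(\gamma u)\le\gamma/4$, and $\sigma$ is the identity on $[0,\gamma/4]$, so $Y'=2^{1-L}\sigma(\gamma u)$. Two thirds of the odd multiples have $|\sin s|\ge1/2$, and at these $\sigma(\gamma u)\ge\gamma\pi/(16N)$. Hence $\int Y'\gtrsim1/k$. ∎

This also proves Theorem 2 when $c$ is at least any given constant $c_0(L)>0$. The rest of this appendix treats small $c$.

### B.2. A multiscale lemma

Write $\langle Q\rangle$ for the mean of a $2\pi$-periodic function $Q$. Let $R_+$ be a Fejér kernel with mean one, and put $R_-(s)=R_+(s-\pi)$ and $R=(R_++R_-)/2$. Let $\Gamma$ be the mean-zero primitive of $(R_--R_+)/2$.

The function $\Gamma$ is a Fejér mean of a square wave with values $\pm\pi/2$, so $|\Gamma|\le\pi/2$. As the order of the kernel grows, $\langle\Gamma^2\rangle\to\pi^2/4$ and $\langle\sqrt R\rangle\to0$. Fix the order, and a trigonometric polynomial $R_*\ge\sqrt R$, so that $\frac2\pi\langle\Gamma^2\rangle\ge\frac32$ and $\langle R_*\rangle\le\frac1{100}$.

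Let $\kappa$ be a sufficiently large absolute constant. Suppose that $N_1\ge\kappa B$ and $N_{j+1}\ge\kappa N_j$. On $\mathbb R\times\{\pm1\}^J$, consider the density
$$p_B(s)\prod_{j=1}^J\tfrac12R_{b_j}(N_js).\tag{7}$$

If $v$ is integrable with bandwidth less than $N$, and $Q$ is a trigonometric polynomial, then
$$\int v(s)Q(Ns)\,ds=\langle Q\rangle\int v.\tag{8}$$
For $Q_l$ of bounded degree, the product $p_B(s)\prod_{l<i}Q_l(N_ls)$ has bandwidth $O(N_i/\kappa)\le N_i/4$. So (8) removes such factors one at a time, starting from the highest frequency. In particular, (7) is a probability density.

**Lemma 3.** *There is a $1$-Lipschitz $f$ with $f(0)=0$ and the following property. If $g$ is $2$-Lipschitz and equals $f$ on $|s|\le\kappa/(2B)$, then under (7)*
$$1\le N_j\,\mathbb E[b_jg(s)]\le2\qquad(1\le j\le J).$$

*Proof.* Put $P_j(s)=p_B(s)\prod_{l\le j}R(N_ls)$ and $\psi_j(s)=P_{j-1}(s)\Gamma(N_js)$. We first show that
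$$N_j\,\mathbb E[b_jg]=\int g'\psi_j+O(1/\kappa).\tag{9}$$
We use a consequence of (3): if $(1+|s|)v$ is integrable and $\hat v$ vanishes on $[-\omega,\omega]$, then $|\int gv|\le8\|v\|_1/\omega$.

Summing over the signs gives $\mathbb E[b_jg]=\int gv_J$, where
$$v_i(s)=-P_{j-1}(s)\,\Gamma'(N_js)\prod_{j<l\le i}R(N_ls)\qquad(i\ge j).$$
Since $|\Gamma'|\le R$, we have $|v_i|\le P_i$. For $i>j$, the difference $v_i-v_{i-1}$ has $L^1$ norm at most $2$ and no frequencies in $[-N_i/2,N_i/2]$. Replacing $v_J$ by $v_j$ therefore changes the integral by $O(\sum_{i>j}1/N_i)=O(1/(\kappa N_j))$.

Integration by parts gives
$$N_j\int gv_j=\int g'\psi_j+\int g(s)P_{j-1}'(s)\Gamma(N_js)\,ds.$$
The function $P'_{j-1}(s)\Gamma(N_js)$ has no frequencies in $[-N_j/2,N_j/2]$, and its $L^1$ norm is $O(N_j/\kappa)$ by Bernstein's inequality. This proves (9).

Now let $f(0)=0$, and let $f'(s)$ be the sign of the first $\psi_i(s)$ of largest modulus. Pointwise,
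$$f'\psi_j\ge|\psi_j|-2\sum_{i\ne j}\sqrt{|\psi_i\psi_j|}.$$
By (8), $\frac32\le\frac2\pi\langle\Gamma^2\rangle\le\int|\psi_j|\le\frac\pi2$. For $i<j$, it also gives
$$\int\sqrt{|\psi_i\psi_j|}\le\frac\pi2\int P_{i-1}(s)\prod_{l=i}^{j-1}R_*(N_ls)\,ds\le\frac\pi2\,100^{i-j}.$$
Hence $\frac32-\frac{2\pi}{99}\le\int f'\psi_j\le\frac\pi2$.

Finally, $s^2p_B$ also has bandwidth $4B$, so $\int s^2P_{j-1}=3/(4B^2)$. By Chebyshev's inequality, $\int(g'-f')\psi_j=O(\kappa^{-2})$. With (9), this proves the lemma for large $\kappa$. ∎

### B.3. The graphons

Let $m\le k$ and $J$ be positive integers, to be chosen in Section B.5. Define
$$B_\ell=\kappa^{1+2J(\ell-1)}m^{5/2},\qquad N_{1,1}=m,\qquad N_{\ell+1,j}=\kappa^jB_\ell\quad(\ell<L,\ j\le J),$$
and $N_*=\kappa B_L+4^Lk$. Note that $N_{\ell,j}\le B_\ell/\kappa$. We use the function
$$\tau(x)=\frac{\sin^2x}{x}=\frac12\int_0^2\sin(xy)\,dy.$$
It has bandwidth $2$, with $|\tau'|\le1$ everywhere and $\tau'\ge1/2$ on $[-1/2,1/2]$. Since $|\tau(x)|\le\min\{|x|,1/|x|\}$, we have $\sum_j|\tau(N_{\ell,j}s)|\le4$.

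The node space is $\Omega_0\sqcup\dots\sqcup\Omega_L$. Every function below is extended by zero where it is not specified.

**The part $\Omega_0$** is a finite probability space with the following independent variables: uniform signs $\xi_0,\dots,\xi_m$, a uniform index $I\in\{1,\dots,m\}$, and a variable $\phi_0$ equal to $1/2$ with probability $3/4$ and to $-1/2$ otherwise. Put $\phi_i=m\xi_0\mathbf 1_{\{I=i\}}$ for $0<i<m$.

**The core of $\Omega_\ell$**, for $1\le\ell<L$, is $\mathbb R\times\{\pm1\}^J$ with density (7) for $B=B_\ell$ and $N_j=N_{\ell+1,j}$. Call its signs $b_{\ell,j}$. The core of $\Omega_L$ is $\mathbb R$ with density $p_{B_L}(s)R_\pm(N_*s)$. This choice of sign is the only difference between our two graphons. On the core of each $\Omega_\ell$, put $t_{\ell,j}=\tau(N_{\ell,j}s)$. The part $\Omega_1$ consists of its core alone, and we set $\phi_m=m^{3/2}t_{1,1}$.

**The rest of $\Omega_\ell$**, for $\ell\ge2$, serves to hide $t_{\ell,j}$ from small trees. Write
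$$\tau_j=\tau(N_{\ell,j}s),\qquad a_j=1/J+J\tau_j^2\ge|\tau_j|,\qquad S_j=p_{B_\ell}\prod_{i>j}(1+a_i).$$
For each $1\le i\le J$ and $\epsilon=\pm1$, add a copy of $\mathbb R$ with density $\frac12(a_i-\epsilon\tau_i)S_i$. On it, let $t_{\ell,j}$ equal $\tau_j$ for $j<i$, $\epsilon$ for $j=i$, and $0$ for $j>i$. Thus $\sum_j|t_{\ell,j}|\le5$ everywhere.

The densities of the copies with $i>j$ sum to $S_j-p_{B_\ell}$. Since $\sum_j\tau_j^2\le\min\{4,2N_{\ell,J}^2s^2\}$ and $N_{\ell,J}=\kappa^{-J}B_\ell$, the mass of $\Omega_\ell$ is
$$\int S_0\le e\int p_{B_\ell}\,e^{J\sum_j\tau_j^2}\le e\,(1+2Je^{4J}\kappa^{-2J})\le3.$$
The total mass $Z$ therefore lies in $[2,3L+1]$, and it is the same for both signs. Dividing by $Z$ gives two probability measures $\nu_\pm$.

**The kernel.** Let $u=1-\phi_0$. Let $\theta_i=1/m$ for $i<m$, and $\theta_m=m^{-3/2}$. Define
$$U_0=\sum_{i=1}^m\theta_i\,\xi_i\otimes(\phi_i-\phi_{i-1})+\sum_{\ell=1}^{L-1}\sum_{j=1}^Jb_{\ell,j}\otimes t_{\ell+1,j},$$
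$$U=\frac{U_0+U_0^{\mathsf T}}{160},\qquad W=\frac14u\otimes u+U.$$
We have $|U_0|\le5$, hence $|U|\le1/16$. Since $1/2\le u\le3/2$, it follows that $0\le W\le1$. Our graphons are this kernel with the measures $\nu_+$ and $\nu_-$.

### B.4. The tree densities agree

Call $\phi_0,\dots,\phi_m$, $\xi_1,\dots,\xi_m$, $b_{\ell,j}$ and $t_{\ell+1,j}$ the *generators*. Give them the weights
$$w(\phi_i)=i,\qquad w(\xi_i)=i-\tfrac12,\qquad w(b_{\ell,j})=w(t_{\ell+1,j})=4^{-\ell}N_{\ell+1,j}.$$
As a multiple of $\phi_m$, the function $t_{1,1}$ has weight $m$. The weight of a monomial is the sum of the weights of its factors. On the core of $\Omega_\ell$, a monomial of weight $w$ in the $t_{\ell,j}$ has bandwidth $4^\ell w/2$. Every $b_{\ell,i}$ is heavier than every $t_{\ell,j}$.

**Lemma 4.** *Under either measure, each generator is orthogonal to all monomials of smaller weight.*

*Proof.* For $\phi_0$ there is nothing to prove. For $\xi_i$, use independence. For $\phi_i$ with $0<i<m$, lighter monomials do not depend on $\xi_0$ on the event $I=i$. For $\phi_m$, lighter monomials are constant on $\Omega_1$, and $t_{1,1}$ has mean zero by (8) and oddness.

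For $t_{\ell,j}$ with $\ell\ge2$, only monomials $g$ in $t_{\ell,1},\dots,t_{\ell,j-1}$ matter. On the core, $gt_{\ell,j}$ has bandwidth at most $4N_{\ell,j}\le B_\ell$. By (8), we may replace the core density by $p_{B_\ell}$. The copies with $i<j$ contribute zero, so
$$Z\int g\,t_{\ell,j}\,d\nu_\pm=\int g(\tau_1,\dots,\tau_{j-1})\Big[\tau_jS_j+\sum_{\epsilon=\pm1}\frac\epsilon2(a_j-\epsilon\tau_j)S_j\Big]ds=0.$$

For $b_{\ell,j}$, a lighter monomial on the core is a product of signs $b_{\ell,i}$ with $i<j$ and a function of $s$ of bandwidth less than $N_{\ell+1,j}/2$. Sum over the signs and apply (8) to the factors $J,J-1,\dots,j$. The $j$th factor is $(R_+-R_-)/2$, which has mean zero. ∎

By (8) and $N_*>4B_L+4^Lk$, the measures $\nu_\pm$ agree on monomials of weight at most $2k$.

Let $T$ be the shift operator of either graphon, and let $g$ be a monomial of weight $w\le k$. By Lemma 4, only generators of weight at most $w$ have a nonzero inner product with $g$. The kernel $U$ pairs generators whose weights differ by at most $1$, and $u$ has weight zero. So $Tg$ is a combination of monomials of weight at most $w+1$, with the same coefficients under both measures.

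By induction, the rooted density of a tree with $r\le k$ edges is the same combination of monomials of weight at most $r$ for both graphons. Integrating over the root shows that the graphons are $k$-equivalent.

### B.5. The spectrum and the parameters

Distinct generators of equal weight have disjoint supports. By Lemma 4, the generators are therefore mutually orthogonal, and all but $\phi_0$ have mean zero. Since $\int\phi_0=\int\phi_0^2$, they are all orthogonal to $u$. By (8), their norms do not depend on the sign of $\nu_\pm$. Hence $T$ splits into the following orthogonal blocks and vanishes on their complement.

*The line through $u$* has eigenvalue $\lambda_u=\|u\|^2/4\in[7/32,1/4]$. The remaining blocks make up $T_U$, whose norm is at most $1/16$.

*The plane spanned by $b_{\ell,j}$ and $t_{\ell+1,j}$* has eigenvalues $\pm\|b_{\ell,j}\|\|t_{\ell+1,j}\|/160$. Their modulus is $\gtrsim J^{-1/2}$, because $Z\|b_{\ell,j}\|^2=1$ and $Z\|t_{\ell+1,j}\|^2\ge\int a_jS_j\ge1/J$.

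*The chain* is the span of $\phi_0,\dots,\phi_m,\xi_1,\dots,\xi_m$. We have $\|\phi_0\|\asymp1$ and $\|\phi_i\|^2\asymp m$ for $0<i<m$. Also $\|\phi_m\|\asymp1$, because $\int\tau(ms)^2p_{B_1}(s)\,ds\asymp m^2/B_1^2\asymp m^{-3}$. Thus
$$\zeta=\sum_{i=0}^m\phi_i/\|\phi_i\|^2$$
is a null vector with $\|\zeta\|\asymp1$.

Suppose $x=\sum_ix_i\phi_i/\|\phi_i\|^2$ is orthogonal to $\zeta$. Then a weighted mean of the $x_i$ vanishes, so $\max_i|x_i|\le\sum_i|x_i-x_{i-1}|$. By the Cauchy–Schwarz inequality,
$$\|x\|^2\le\|\zeta\|^2\Big(\sum_i\theta_i^{-2}\Big)\sum_i\theta_i^2(x_i-x_{i-1})^2\lesssim m^3\|Tx\|^2.$$
The operator $T$ exchanges the span of the $\phi_i$ and the span of the $\xi_i$. Hence the other $2m$ eigenvalues on the chain have modulus $\gtrsim m^{-3/2}$.

Fix $c_0=c_0(L)\in(0,1/32]$ such that the nonzero eigenvalues have modulus at least $2c_0J^{-1/2}$ on the planes and at least $2c_0m^{-3/2}$ on the chain. By Section B.1, we may assume $c\le c_0$. Choose
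$$m=\big\lfloor\min\{k^{2/5},(c_0/c)^{2/3}\}\big\rfloor,$$
$$J=\Big\lfloor\min\Big\{(c_0/c)^2,\ 1+\tfrac1{2L}\log_\kappa\max\{1,kc^{5/3}\}\Big\}\Big\rfloor.$$
All nonzero eigenvalues of $T_U$ then have modulus in $[2c,1/16]$. Moreover, $B_L\le\kappa^{2L}\max\{1,kc^{5/3}\}\,m^{5/2}\le\kappa^{2L}k$. Thus
$$m\asymp\mu(k),\qquad J\asymp\Lambda(k),\qquad N_*\lesssim k.\tag{10}$$

### B.6. The network

Let $\delta=c_0m^{-3/2}\ge c$ and $\beta(\lambda)=\min\{\delta,(2\delta-|\lambda|)_+\}$. Let $\chi$ be the odd function that vanishes on $[0,c]\cup[1/8,1]$, equals $\lambda$ on $[2c,1/16]$, and is linear in between. Since $1=u+\phi_0$ and $\langle\phi_0,\zeta\rangle=1$, Section B.5 gives
$$\beta(T)1=\delta\zeta/\|\zeta\|^2,\qquad\chi(T)=T_U.$$
Take $h_1=\frac12+\alpha\beta$, and $h_\ell=\frac12+\alpha\chi$ for $\ell\ge2$. Here $\alpha\le\min\{1,A/2\}$ is a small positive constant depending on $L$ and $A$. These filters satisfy AS1 and AS3.

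All layers share one activation, but each uses a different part of it. Put $z_\ell=2\cdot4^{-\ell}$. Given $1$-Lipschitz functions $\sigma_\ell$ with $\sigma_\ell(0)=0$, set $\sigma=0$ on $(-\infty,0]$ and
$$\sigma(z_\ell+z)=z_\ell/2+\sigma_\ell(z)\qquad(|z|\le z_\ell/10,\ 1\le\ell\le L).$$
Interpolate linearly between these intervals, and extend by a constant to the right. Between consecutive windows, $\sigma$ changes by at most $z_\ell/2$ over a length $5z_\ell/8$. Between $0$ and the lowest window, it changes by at most $0.6z_L$ over a length $0.9z_L$. Hence AS2 holds.

We choose the $\sigma_\ell$ successively and show that the argument of $\sigma$ in layer $\ell$ has two properties:

1. It equals $z_\ell$ on every $\Omega_{\ell'}$ with $\ell'>\ell$.
2. On the core of $\Omega_\ell$ it equals $z_\ell+G_\ell(s)$, where $|G_\ell|\le z_\ell/10$ and
$$G_\ell(s)=\sum_j\gamma_{\ell,j}\frac{\tau(N_{\ell,j}s)}{N_{\ell,j}},\qquad\gamma_{\ell,j}>0,\qquad v_\ell:=\sum_j\gamma_{\ell,j}\gtrsim mJ^{\ell-1}.$$

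The function $G_\ell$ will depend only on $\sigma_1,\dots,\sigma_{\ell-1}$, so the choice is not circular.

For $\ell=1$, the argument is $\frac12+\alpha\delta\zeta/\|\zeta\|^2$, and $\zeta$ is supported on $\Omega_0\cup\Omega_1$. Therefore
$$G_1(s)=\frac{\alpha c_0\,\tau(ms)}{\|\phi_m\|^2\|\zeta\|^2}.$$
Both properties hold when $\alpha$ is small enough.

Suppose they hold for $\ell$. Then $|G_\ell'|\le v_\ell$ everywhere, and $G_\ell'\ge v_\ell/2$ on $I_\ell=\{|s|\le\kappa/(2B_\ell)\}$. Take $f$ from Lemma 3 for the core of $\Omega_\ell$. For $\ell=L$, apply the lemma with $B=B_L$ and the single frequency $N_*$. Define
$$\sigma_\ell=\frac{v_\ell}2\,f\circ(G_\ell|_{I_\ell})^{-1}\quad\text{on }G_\ell(I_\ell),$$
extended by constants. This function is $1$-Lipschitz and vanishes at $0$. Moreover, $g_\ell=(2/v_\ell)\,\sigma_\ell\circ G_\ell$ is $2$-Lipschitz and equals $f$ on $I_\ell$. On the core of $\Omega_\ell$ we have $X_\ell=z_\ell/2+v_\ell g_\ell/2$.

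If $\ell<L$, the next argument is $\frac12X_\ell+\alpha T_UX_\ell$. The feature $X_\ell$ equals $z_\ell/2$ beyond $\Omega_\ell$, so it is orthogonal to all generators supported there. The next argument therefore equals $z_{\ell+1}$ beyond $\Omega_{\ell+1}$. On $\Omega_{\ell+1}$ it equals
$$z_{\ell+1}+\frac\alpha{160}\sum_j\langle b_{\ell,j},X_\ell\rangle\,t_{\ell+1,j}.$$
By Lemma 3,
$$\gamma_{\ell+1,j}=\frac\alpha{160}N_{\ell+1,j}\langle b_{\ell,j},X_\ell\rangle\ge\frac{\alpha v_\ell}{320Z},$$
so $v_{\ell+1}\gtrsim Jv_\ell$. Also $|\langle b_{\ell,j},X_\ell\rangle|\le\sup|G_\ell|\le z_\ell/10$, which gives $|G_{\ell+1}|\le z_\ell/400\le z_{\ell+1}/10$. This completes the induction.

For $\ell<L$, the feature $X_\ell$ is constant on $\Omega_L$, so its inner products with the generators are the same under $\nu_+$ and $\nu_-$. Consequently the output $Y$ is the same function for both graphons. The measures differ only on the core of $\Omega_L$. Lemma 3 and (10) give
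$$\int Y\,d\nu_+-\int Y\,d\nu_-=\frac{v_L}{2Z}\int g_L(s)\,p_{B_L}(s)\,(R_+-R_-)(N_*s)\,ds\ge\frac{v_L}{ZN_*}\gtrsim\rho_L(k,c).$$

### B.7. Reduction to block models

The Richter–Tchakaloff theorem [15] states that, for any probability measure and finitely many integrable functions, some finitely supported probability measure gives these functions the same integrals. Apply it to each of $\nu_\pm$ and to all pairwise products from the following finite list: the function $1$, the generators, the features, and the rooted densities of trees with at most $k$ edges.

The recursion defining the tree densities is unchanged. The network recursion is also unchanged, because $h(T)x-h(0)x$ is determined by the Gram matrix of $u$ and the generators and by their inner products with $x$. We obtain two SBMs with the same tree densities and mean outputs as before. This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

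For the upper bound, follow Appendix A with $M_\ell(k)=(\log_22k)^{\ell-1}$, allowing constants to depend on $K$. Do not modify $h$. The quotient $\tilde h$ is now a polynomial bounded by $A$ on $[-1,1]$. In (6), take $q_m=\tilde h$ for $m\ge K$ and $q_m=0$ otherwise. The second term then has norm $\lesssim1/m$ and contributes $\lesssim1$ to the cost. The first estimate of $\Sigma$ becomes $\Sigma\lesssim\sum_{j\le J}M_{\ell-1}(2^j)\le M_\ell(k)$, which proves the claim.

For the lower bound, use the graphons of Appendix B with $m=1$ and $J=\lfloor1+\frac1{2L}\log_\kappa k\rfloor$. Then $N_*\lesssim k$ and $J\asymp\log_22k$. The chain has eigenvalues $0$ and $\pm\lambda_*$, with $\lambda_*\asymp1$. Replace $\beta$ and $\chi$ by the cubic polynomials
$$\beta(\lambda)=c_0\Big(1-\frac{\lambda^2}{\lambda_*^2}\Big)\Big(1-\frac\lambda{\lambda_u}\Big),\qquad\chi(\lambda)=\lambda\Big(1-\frac{\lambda^2}{\lambda_u^2}\Big).$$
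Their coefficients are $\lesssim1$, so AS1 holds for a small constant $\alpha$.

We still have $\beta(T)1=c_0\zeta/\|\zeta\|^2$ and $\chi(T)u=0$. On each plane, $\chi(T)$ is $T_U$ times a scalar in $[1/2,1]$. Its action on the chain is supported on $\Omega_0\cup\Omega_1$ and does not enter the induction step. The argument of Section B.6 therefore holds with an extra factor in $[1/2,1]$ in the formula for $\gamma_{\ell+1,j}$. The mean outputs differ by $\gtrsim J^{L-1}/k$, and Section B.7 gives SBMs. ∎
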